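# When Ex-post Individual Rationality Is Free: A Hitting-Time Classification of Nondegenerate Receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

A signaling scheme is ex-post individually rational (ex-post IR) if none of its signals leaves the sender worse off than silence. Zhang, Zheng, Paes Leme and Wu found that this requirement costs the sender nothing in bilateral trade and in a credence goods market. We identify the structure behind these examples. Consider any finite receiver problem that is nondegenerate, which is a generic condition. We show that ex-post IR is free for every prior and every state-independent sender if and only if each action is optimal in some state and, on each selection of one such state per action, the receiver's loss is a recentered hitting time of a Markov chain. These are also exactly the receivers whom every such sender can persuade optimally with information that is worthless to them. The condition can be tested in polynomial time. For every nondegenerate receiver, we give a formula for the share of the gain from persuasion that state-independent senders can always obtain with worthless information. The formula is a lower bound for ex-post IR persuasion, and the bound is exact with at most three actions. Finally, if the sender's utility may depend on the state subject to a fixed ranking of three or more actions, only weighted 0–1 losses remain.

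## 1 Introduction

Bayesian persuasion [Kamenica and Gentzkow, 2011] relies on a sender who carries out his signaling scheme even when a realized signal hurts him. Zhang et al. [2023] proposed to exclude signals that are worse for the sender than no disclosure, and asked when this ex-post IR constraint lowers his optimal utility. They answered the question geometrically for two states. With more states, they showed by two unrelated arguments that the constraint is free in trading games and in a credence goods market. They left open what these problems have in common and which other problems behave the same way. The following variation on their lending example shows that the answer is delicate.

**Example 1.1 (Three kinds of borrowers).** A borrower is weak, fair or strong, with equal probabilities. A lender can reject the application, grant a small loan or grant a large loan, and these are the correct decisions for the three types in that order. A correct decision pays her $1$. A mistake pays $0$, except that a large loan to a weak borrower pays $-c\le 0$. A credit agency receives $0$, $1$ and $10$ from the three decisions, and ties are broken in its favor.

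Let $c=3$. Without information the lender grants a small loan. The optimal scheme pools fair and strong borrowers, exposes the weak ones, and earns $20/3$. The best ex-post IR scheme earns only $11/2$. In contrast, if $c\le 1$, ex-post IR is free for every prior and for every assignment of the agency's three payoffs.

The cutoff $c=1$ has a simple description. Define the *threshold* of a decision as the smallest probability of the matching type at which that decision can be optimal. The three thresholds are
$$\frac1{3+c},\qquad \frac1{3+c},\qquad \min\Big\{\frac12,\frac{1+c}{3+c}\Big\}.$$
They sum to one exactly when $c\le1$. We show that this is a general law. Our results concern finite receiver problems that satisfy a standard nondegeneracy assumption, and they fall into three groups.

1. **Classification (Theorem 4.2).** Suppose there are as many states as actions. Then ex-post IR is free for all priors and all state-independent senders if and only if each action is optimal in its own state and the thresholds are positive and sum to one. Equivalently,
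$$u(a,\theta)=c(\theta)+H(\nu,a)-H(\theta,a),$$
where $H$ is the expected hitting time of an irreducible Markov chain and $\nu$ has full support. With more states, this form must hold on every selection of one state per action. The same condition characterizes when every attainable distribution of actions can be attained with information of zero value to the receiver. It can be checked in polynomial time (Theorem 4.3). Bilateral trade and credence goods become two short calculations, and the credence goods result no longer needs an altruistic expert or a very large loss from an unsolved problem.

2. **The size of the gap (Theorem 4.4).** We attach an explicit number $\kappa\in[0,1]$ to each receiver. Every state-independent sender keeps at least a share $\kappa$ of his gain from persuasion under ex-post IR. This is the exact worst case with at most three actions. It is also the exact worst case, for any number of actions, if the scheme must be ex-post IR for all state-independent senders at once. If some action is optimal at a belief that rules out all of the states in which it is correct, the whole gain can be lost.

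3. **State-dependent senders (Theorem 5.1).** Zhang et al. allow any sender whose ranking of the actions does not depend on the state. With at least three actions, ex-post IR is free for all priors and all of these senders if and only if the receiver has a weighted 0–1 loss.

Section 2 gives the model, and Section 3 develops the main construction. Section 4 contains the classification, the bounds on the gap and the two market applications. Section 5 treats state-dependent senders. Related literature, further applications and the remaining proofs are in the appendix.

## 2 Model

There are a finite state set $\Theta$ and an action set $A$ with $|A|=n\ge2$. The receiver has utility $u(a,\theta)$, and we write $u_a=u(a,\cdot)$. For $x\in\mathbb R_+^\Theta$, let
$$|x|=\sum_\theta x(\theta),\qquad \mathrm{BR}(x)=\arg\max_a u_a\cdot x,\qquad C_a=\{x\ge0:a\in \mathrm{BR}(x)\}.$$
In particular, $\mathrm{BR}(0)=A$. The point mass on $\theta$ is $\delta_\theta$.

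**Assumption 2.1 (Nondegeneracy).** Every action is the unique best response at some belief, and $|\mathrm{BR}(\mu)|\le|\operatorname{supp}\mu|$ for every belief $\mu$.

The second part is the usual nondegeneracy condition for bimatrix games [von Stengel, 2002]. Almost every utility matrix satisfies the assumption once dominated actions are deleted. The assumption implies that each state $\theta$ has a unique optimal action, which we denote by $f(\theta)$.

We identify a signaling scheme at the prior $\mu_0\in\Delta(\Theta)$ with a finite *splitting* $\mu_0=\sum_s x_s$ into nonnegative vectors. Signal $s$ has probability $|x_s|$ and posterior $x_s/|x_s|$.

The sender has utility $v(a,\theta)$. He is *ordered* if the actions can be numbered so that $v(a_1,\theta)\ge\dots\ge v(a_n,\theta)$ in every state. He is *state-independent* if $v(a,\theta)=v(a)$. The receiver chooses the best response $a^*(x)$ that the sender ranks highest.

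**Definition 2.1.** A splitting is *ex-post IR* if $v(a^*(x_s),\theta)\ge v(a^*(\mu_0),\theta)$ for all $s$ and $\theta$. It is *rent-free* if it has no value to the receiver:
$$\sum_s\max_a u_a\cdot x_s=\max_a u_a\cdot\mu_0 .$$

**Fact 2.1.** *For a splitting of $\mu_0$, the following are equivalent.*

1. *It is rent-free.*
2. *Some action belongs to every $\mathrm{BR}(x_s)$.*
3. *$\mathrm{BR}(\mu_0)=\bigcap_s\mathrm{BR}(x_s)$.*
4. *It is ex-post IR for every state-independent sender.*

*Proof.* We have $u_a\cdot\mu_0\le\sum_s\max_b u_b\cdot x_s$, with equality exactly when $a\in\bigcap_s\mathrm{BR}(x_s)$. This gives the equivalence of the first three statements. Statement 3 implies 4 by the tie-breaking rule. Statement 4 implies 2 when we take $v$ to be the indicator of an action in $\mathrm{BR}(\mu_0)$. ∎

Let $\hat v(\mu_0)$ be the sender's utility without disclosure. Let $V$, $V_{\rm IR}$ and $V_{\rm RF}$ be his optimal utilities over all schemes, ex-post IR schemes and rent-free schemes. Pooling the signals that induce the same action makes each of them the value of a linear program. For a state-independent sender,
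$$\hat v\le V_{\rm RF}\le V_{\rm IR}\le V .$$

**Definition 2.2 (Guaranteed share).** $r_{\rm IR}(u)$ is the largest $r\in[0,1]$ such that
$$V_{\rm IR}(\mu_0)-\hat v(\mu_0)\ge r\,\big(V(\mu_0)-\hat v(\mu_0)\big)$$
for all priors and all state-independent senders. We define $r_{\rm RF}(u)$ in the same way with $V_{\rm RF}$.

## 3 Warmup: constructing rent-free schemes

### 3.1 Indifference beliefs

**Definition 3.1.** The receiver is *sincere* if each state $\theta$ has a unique optimal action $f(\theta)$ and $\mathrm{BR}(\mu)\subseteq f(\operatorname{supp}\mu)$ for every belief $\mu$. A nonempty set of states is *rainbow* if $f$ is injective on it. It is a *transversal* if $f$ maps it bijectively onto $A$.

A sincere receiver never takes an action that she knows to be wrong. Her best-response regions have vertices that generalize the extremal markets of Bergemann et al. [2015] and the posteriors used by Zhang et al. for trading games.

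**Lemma 3.1.** *Suppose the receiver is sincere.*

*(a) For each rainbow set $S$, exactly one belief $\mu^S\in\Delta(S)$ gives the same payoff to all actions in $f(S)$. It satisfies $\operatorname{supp}\mu^S=S$ and $\mathrm{BR}(\mu^S)=f(S)$.*

*(b) Every $x\ge0$ is a nonnegative combination of beliefs $\mu^S$ with $S\subseteq\operatorname{supp}x$ and $\mathrm{BR}(x)\subseteq f(S)$.*

**Definition 3.2.** For a sincere receiver, let
$$\kappa(u)=\min\Big\{\frac{\mu^S(\theta)}{\mu^T(\theta)}:\ \theta\in S\subseteq T,\ T\text{ rainbow}\Big\}\in(0,1].$$
For any other receiver, let $\kappa(u)=0$.

Thus $\kappa=1$ means that adding a state to an indifference belief never raises the probability of a state already present. In Example 1.1, $\kappa=\min\{1,(3+c)/(2+2c)\}$.

### 3.2 Removing the receiver's rent

**Lemma 3.2.** *Suppose the receiver is sincere and $\mu_0=\sum_a x_a$ with $x_a\in C_a$. Then there is a rent-free splitting*
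$$\mu_0=\rho+\sum_a x'_a,\qquad x'_a\in C_a,\quad |x'_a|=\kappa(u)\,|x_a| .$$

The construction first decomposes each signal into beliefs $\mu^S$. It then enlarges each set $S$ at random, adding state $\theta$ with a probability $p_\theta$ that is common to all signals. A fixed point chooses these probabilities so that no state is overused, and so that the action of any state with mass left over is optimal after every enlarged signal. Sincerity makes one of those actions optimal for the leftover mass as well.

## 4 The receivers for whom ex-post IR is free

### 4.1 Characterization by hitting times

For an irreducible continuous-time Markov chain on a finite set $N$, let $H(\theta,a)$ be the expected time to reach $a$ from $\theta$, with $H(a,a)=0$. For a vector $x$, write $H(x,a)=\sum_\theta x(\theta)H(\theta,a)$.

**Definition 4.1.** A receiver problem with $A=\Theta=N$ is a *hitting-time problem* if
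$$u(a,\theta)=c(\theta)+H(\nu,a)-H(\theta,a)\tag{1}$$
for some such chain, some $\nu\in\Delta(N)$ with full support, and some $c\in\mathbb R^N$.

The receiver names a target and pays the travel time from the true state to that target. She is reimbursed the travel time from a reference distribution $\nu$. The term $c(\theta)$ does not affect her choices.

**Proposition 4.1.** *Let $A=\Theta=N$. The following are equivalent.*

*(a) The receiver has a hitting-time problem.*

*(b) There is a full-support $\nu\in\Delta(N)$ such that $a\in\mathrm{BR}(\mu)$ implies $\mu(a)\ge\nu(a)$.*

*(c) The receiver is sincere, $f$ is the identity, and $\mu^{N\setminus\{\theta\}}(a)\ge\mu^N(a)$ for all $a\ne\theta$.*

*In this case Assumption 2.1 holds, $\nu=\mu^N$, and $\kappa(u)=1$. Moreover, $\mu^S$ is the distribution of the first state of $S$ that the chain visits when started from $\nu$.*

We can now state the main result. When $u$ is restricted to a transversal, we identify each state $\theta$ with $f(\theta)$.

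**Theorem 4.2.** *Under Assumption 2.1, the following are equivalent.*

1. *$V_{\rm IR}=V$ for every prior and every state-independent sender.*
2. *$V_{\rm RF}=V$ for every prior and every state-independent sender.*
3. *Every attainable action distribution is attainable without rent: whenever $\mu_0=\sum_a x_a$ with $x_a\in C_a$, there is a rent-free splitting $\mu_0=\sum_a x_a'$ with $x_a'\in C_a$ and $|x_a'|=|x_a|$.*
4. *Every action is optimal in some state, and the restriction of $u$ to every transversal is a hitting-time problem.*
5. *$\kappa(u)=1$.*

*If $|\Theta|=|A|$, these conditions hold if and only if $f$ is a bijection and the thresholds*
$$t_\theta=\min\{\mu(\theta):\mu\in\Delta(\Theta),\ f(\theta)\in\mathrm{BR}(\mu)\}$$
*are positive and sum to one.*

The equivalence of 1 and 2 has a consequence for welfare. Ex-post IR was introduced to support the receiver's trust. The nondegenerate problems in which every state-independent sender can offer it at no cost are exactly those in which he never has to give the receiver anything of value.

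Conditions 4 and 5 involve exponentially many sets, but they need not be checked one at a time.

**Theorem 4.3.** *For rational $u$ satisfying Assumption 2.1, the conditions of Theorem 4.2 can be decided by solving $2n$ linear programs of polynomial size.*

### 4.2 The size of the gap

**Theorem 4.4.** *Under Assumption 2.1,*
$$r_{\rm RF}(u)=\kappa(u)\le r_{\rm IR}(u).$$
*Moreover, $r_{\rm IR}(u)=0$ if and only if the receiver is not sincere, and $r_{\rm IR}(u)=1$ if and only if $\kappa(u)=1$. If $n\le3$, then $r_{\rm IR}(u)=\kappa(u)$.*

The lower bound comes from Lemma 3.2. For the upper bounds, take $\theta\in S\subseteq T$ attaining $\kappa$, a prior on $T$ under which $\theta$ is scarce, and a sender who wants $f(\theta)$. The belief $\mu^S$ is the most economical use of $\theta$, but a rent-free scheme must use $\mu^T$. We then choose the sender's default action so that any ex-post IR scheme that uses $\theta$ most economically would have to be rent-free.

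**Remark.** The statements about $V_{\rm IR}$ remain true if priors are required to have full support. A prior with default action $k$ is a limit of full-support priors at which $k$ is the unique best response. Along this sequence the set of permitted actions is fixed, and the values of the linear programs are continuous.

### 4.3 No gap in the bilateral trade and credence goods markets

By Proposition 4.1(b), it suffices to find positive lower bounds on the thresholds that sum to one.

**Bilateral trade.** A buyer's value is one of $0<\theta_1<\dots<\theta_n$. The seller posts a price $\theta_i$ and earns $\theta_i\mathbf 1\{\theta\ge\theta_i\}$. Suppose $\theta_i$ is optimal and earns revenue $R$. Then $R\ge\theta_1$, $\Pr[\theta\ge\theta_i]=R/\theta_i$ and $\Pr[\theta>\theta_i]\le R/\theta_{i+1}$, where $1/\theta_{n+1}=0$. Hence
$$\mu(\theta_i)\ge\theta_1\Big(\frac1{\theta_i}-\frac1{\theta_{i+1}}\Big).$$

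**Credence goods.** A client chooses among treatments with prices $p_1<\dots<p_n$ and has utility $u(a_i,\theta_j)=-p_i-l\,\mathbf 1\{i<j\}$. Assume $l>p_n-p_1$, which says that $a_1$ does not weakly dominate $a_n$. Compare $a_i$ with $a_{i-1}$ for $i\ge2$, and compare $a_1$ with $a_n$. Optimality of $a_i$ then requires
$$\mu(\theta_i)\ge\frac{p_i-p_{i-1}}{l}\quad(i\ge2),\qquad \mu(\theta_1)\ge1-\frac{p_n-p_1}{l}\quad(i=1).$$

In both markets the bounds telescope to one.

**Corollary 4.5.** *In bilateral trade, and in the credence goods market with $l>p_n-p_1$, every attainable action distribution is attainable without rent. In particular, ex-post IR is free for every prior and every state-independent sender.*

For credence goods, Zhang et al. assume $l\gg p_n$ and profit margins that decrease with the treatment. Neither assumption is needed.

Their bilateral trade result for the buyer also follows. Refining a scheme by Lemma 3.1(b) weakly lowers prices and preserves rent-freeness. At each $\mu^S$ the lowest optimal price sells to everyone. The buyer therefore solves the problem of a state-independent sender who minimizes the expected price.

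## 5 Comparison with state-dependent senders

With two actions, ex-post IR is free for every ordered sender [Zhang et al., 2023]. With more actions, state dependence shrinks the class of Theorem 4.2 to a single family.

**Theorem 5.1.** *Suppose Assumption 2.1 holds and $n\ge3$. Then $V_{\rm IR}=V$ for every prior and every ordered sender if and only if*
$$u(a,\theta)=c(\theta)+\omega(\theta)\,\mathbf 1\{a=f(\theta)\}$$
*for some $c\in\mathbb R^\Theta$ and some positive weights $\omega$.*

Lemma 3.2 preserves the probability of each action but changes the states in which it is taken. A state-dependent sender can object to any such change. We can still add mass to a favorable signal, but we cannot remove any. Additions always suffice only when evidence for one action has no effect on the comparison between two others.

## 6 Conclusion

We classified the nondegenerate receivers for whom ex-post IR is free at every prior, both against all state-independent senders and against all ordered senders. The first class is described by hitting times of Markov chains, and it coincides with the class of receivers who can be persuaded optimally without any rent. For the other receivers, $\kappa$ bounds the loss of a state-independent sender.

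We have not determined $r_{\rm IR}$ when $n\ge4$ and $0<\kappa<1$, and we have not classified degenerate receivers. Our theorems also quantify over all senders. A particular sender may lose nothing against a receiver outside these classes, so the theorem of Zhang et al. on general trading games is not a special case of ours.

## References

- V. Augias, A. Ghersengorin and D. Barreto. Redistribution through market segmentation. arXiv:2406.14174, 2024.
- I. Bárány, A. Hubard and J. Jerónimo. Slicing convex sets and measures by a hyperplane. *Discrete & Computational Geometry*, 2008.
- D. Bergemann, B. Brooks and S. Morris. The limits of price discrimination. *American Economic Review*, 2015.
- A. Berman and R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
- H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.
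- R. Cummings, N. Devanur, Z. Huang and X. Wang. Algorithmic price discrimination. arXiv:1912.05770, 2019.
- C. Dellacherie, S. Martínez and J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.
- L. Doval, R. Eilat, T. Liu and Y. Zhou. Revealed information. arXiv:2411.13293, 2024.
- N. Haghpanah and R. Siegel. A theory of stable market segmentations. arXiv:2210.13194, 2022.
- E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
- A. Kolotilin and A. Wolitzky. Distributions of posterior quantiles via matching. arXiv:2402.17142, 2024.
- X. Lin and C. Liu. Credible persuasion. *Journal of Political Economy*, 2024.
- E. Lipnowski and D. Ravid. Cheap talk with transparent motives. *Econometrica*, 2020.
- L. Lovász and P. Winkler. Efficient stopping rules for Markov chains. *STOC*, 1995.
- S. Martínez, G. Michon and J. San Martín. Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications*, 1994.
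- B. von Stengel. Computing equilibria for two-person games. In *Handbook of Game Theory*, vol. 3, 2002.
- K. H. Yang and A. Zentefis. Monotone function intervals: theory and applications. *American Economic Review*, 2024.
- J. Zhang, S. Zheng, R. Paes Leme and Z. S. Wu. Ex-post individually rational Bayesian persuasion. arXiv:2312.04973, 2023.

## A Related literature

The ex-post IR constraint and the question of when it is free are due to Zhang et al. [2023]. Other ways to weaken commitment include credible persuasion [Lin and Liu, 2024] and cheap talk with a state-independent sender [Lipnowski and Ravid, 2020].

Optimal rent-free schemes are known in particular problems. The judge in Kamenica and Gentzkow [2011] gains nothing from the prosecutor's investigation. The consumer-optimal segmentation of Bergemann et al. [2015] holds the seller to her uniform monopoly profit. The quantile matching experiment of Kolotilin and Wolitzky [2024] keeps the prior quantile optimal after every signal and implements every attainable distribution of quantiles; see also Yang and Zentefis [2024]. For finite state spaces, formula (1) covers all three, the last as a boundary case (Appendix B).

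In the other direction, optimal segmentation can raise prices when the intermediary is imperfectly informed [Cummings et al., 2019], and it can leave rent to the seller under redistributive objectives [Augias et al., 2024]. Doval et al. [2024] characterize the action distributions that some information structure can induce. Condition 3 of Theorem 4.2 says when such data can never establish that the information was valuable.

We borrow several tools.

- The inequality behind $\kappa=1$ has the form of the regularity axiom of stochastic choice [Block and Marschak, 1960].
- Identity (3) below is classical. Its vector $r$ corresponds to the scaled exit frequencies of Lovász and Winkler [1995], and best responses correspond to their halting states. Dellacherie et al. [2014] develop the related connection between inverse M-matrices and Markov potentials.
- The proof of Theorem 4.3 uses the known idea of obtaining common tangent hyperplanes of well-separated sets from a fixed point [Bárány et al., 2008].
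- The maximal signals in the proof of Theorem 5.1 resemble the saturated segments of Haghpanah and Siegel [2022].

## B More applications

**An open set of receivers.** For $u(a,\theta)=\mathbf 1\{a=\theta\}$, the belief $\mu^S$ is uniform on $S$, so the inequalities in Proposition 4.1(c) are strict. Sincerity is an open condition, and each $\mu^S$ depends continuously on $u$. Every sufficiently close $n\times n$ matrix is therefore a hitting-time problem.

**Hierarchical classification.** Let the receiver's loss be an ultrametric $d(a,\theta)$, such as the height of the lowest common ancestor in a taxonomy. The matrix $U=\max d-d$ is strictly ultrametric: it is symmetric and nonnegative, $U_{ab}\ge\min\{U_{ac},U_{cb}\}$, and $U_{aa}>U_{ab}$ for $b\neq a$. By Martínez et al. [1994], it has an inverse $W$ with nonpositive off-diagonal entries and $W\mathbf 1>0$. Let $z=U\mu$ and let $a$ maximize $z_a$. Then
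$$\mu(a)\ge z_a(W\mathbf 1)_a,\qquad 1=(W\mathbf 1)\cdot z\le z_a\mathbf 1^\top W\mathbf 1 .$$
So Proposition 4.1(b) holds with $\nu\propto W\mathbf 1$.

**Quantiles.** Conditions 1–3 of Theorem 4.2 hold for (1) even if $\nu$ lacks full support. Let $\Phi_\varepsilon(x)=(1-\varepsilon)x+\varepsilon|x|\mathbf 1/n$, and define $u^\varepsilon$ by (1) with $\Phi_\varepsilon(\nu)$ in place of $\nu$. The best responses to $\Phi_\varepsilon(x)$ under $u^\varepsilon$ are the best responses to $x$ under $u$. Apply Lemma 3.2 to the vectors $\Phi_\varepsilon(x_a)$ and take a convergent subsequence as $\varepsilon\to0$. This gives condition 3, which implies 2 and 1.

For the rate-one walk on the path $1,\dots,n$, we have $H(\theta,a)=\frac n2|a-\theta|+g(a)-g(\theta)$ for some function $g$. Taking $\nu=\alpha\delta_1+(1-\alpha)\delta_n$ gives the receiver who chooses an $\alpha$-quantile.

## C Missing proofs from Section 3

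**Proof of Lemma 3.1.** (a) The Knaster–Kuratowski–Mazurkiewicz lemma states that closed sets $K_\theta\subseteq\Delta(S)$, $\theta\in S$, have a common point if each face $\Delta(S')$ is covered by the sets with $\theta\in S'$. By sincerity it applies to $K_\theta=C_{f(\theta)}\cap\Delta(S)$. This proves existence.

Suppose $y\in\Delta(S)$ ties the actions in $f(S)$. Sincerity gives first $\mathrm{BR}(y)=f(S)$ and then $\operatorname{supp}y=S$. If there were two such beliefs, the line through them would contain one with smaller support, which is impossible.

(b) Assume $x\neq0$. The belief $x/|x|$ lies in the polytope $\{y\in\Delta(\operatorname{supp}x):\mathrm{BR}(x)\subseteq\mathrm{BR}(y)\}$. Let $y$ be a vertex and let $S$ be its support.

If $|S|>|\mathrm{BR}(y)|$, there is a nonzero $d\in\mathbb R^S$ that sums to zero and preserves the ties within $\mathrm{BR}(y)$, since these are $|\mathrm{BR}(y)|$ homogeneous equations. Then $y\pm\varepsilon d$ both lie in the polytope for small $\varepsilon$, a contradiction. So $|S|\le|\mathrm{BR}(y)|$. Since $\mathrm{BR}(y)\subseteq f(S)$, the set $S$ is rainbow and $y=\mu^S$. ∎

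**Proof of Lemma 3.2.** By Lemma 3.1(b), write $x_a=\sum_S\lambda_{a,S}\mu^S$, where the sum is over rainbow sets with $a\in f(S)$. Fix $0<\gamma<\kappa$, and let
$$K=\Big\{p\in\mathbb R^\Theta_+:\ \sum_{\theta\in f^{-1}(j)}p_\theta\le1\text{ for all }j\in A\Big\}.$$
For $p\in K$, define a random rainbow set $S^p\supseteq S$ as follows. Independently for each $j\notin f(S)$, add at most one state of $f^{-1}(j)$, choosing $\theta$ with probability $p_\theta$. Put
$$x_a(p)=\gamma\sum_S\lambda_{a,S}\,\mathbb E\big[\mu^{S^p}\big],\qquad \rho(p)=\mu_0-\sum_a x_a(p).$$
Then $x_a(p)\in C_a$ and $|x_a(p)|=\gamma|x_a|$. The map $\rho$ is continuous. By Brouwer's theorem, $p\mapsto\operatorname{proj}_K(p+\rho(p))$ has a fixed point $p$. Writing $\rho=\rho(p)$, this means
$$p\cdot\rho\ge p'\cdot\rho\qquad\text{for all }p'\in K.\tag{2}$$

*The remainder is nonnegative.* Suppose $\rho(\theta)<0$. By (2), $p_\theta=0$, so almost surely $\theta\in S^p$ only if $\theta\in S$. The definition of $\kappa$ then gives $\gamma\mu^{S^p}(\theta)\le\mu^S(\theta)$ almost surely, for every $S$. Summing with weights $\lambda_{a,S}$ gives $\rho(\theta)\ge0$, a contradiction.

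*The splitting is rent-free.* We have $|\rho|=1-\gamma>0$. Take $j\in\mathrm{BR}(\rho)$. By sincerity, $\rho(\theta)>0$ for some $\theta\in f^{-1}(j)$. By (2), the coordinates of $p$ in $f^{-1}(j)$ sum to one. Thus $j\in f(S^p)$ almost surely for every $S$, and $j$ is a best response to every $x_a(p)$. Fact 2.1 applies.

Finally, let $\gamma\uparrow\kappa$ along a subsequence on which the splittings converge. The cones $C_a$ are closed, and rent-freeness is preserved in the limit. ∎

## D Missing proofs from Section 4

### D.1 Hitting times

**Proof of Proposition 4.1.** Consider an irreducible chain with generator $Q$ and stationary distribution $\pi$, and let $M=\operatorname{diag}(\pi)Q$. This matrix has nonnegative off-diagonal entries, zero row and column sums, and rank $n-1$. Its rows therefore span the space $D$ of vectors that sum to zero.

First-step analysis gives $(QH)(\theta,a)=-1$ for $\theta\ne a$. Together with $\pi^\top QH=0$, this gives $MH=I-\pi\mathbf 1^\top$. Hence
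$$H(r^\top M,a)=r_a-r\cdot\pi\qquad\text{for all }r\in\mathbb R^N.\tag{3}$$

(a)⇒(b). Write $\mu-\nu=r^\top M$. By (1) and (3), $u_a\cdot\mu=c\cdot\mu+r\cdot\pi-r_a$. A best response $a$ thus minimizes $r_a$. Adding a constant to $r$, we may assume $r\ge0$ and $r_a=0$. Then
$$\mu(a)-\nu(a)=\sum_{\theta\ne a}r_\theta M_{\theta a}\ge0 .$$

(b)⇒(c). Since $\nu$ is positive, $\mathrm{BR}(\mu)\subseteq\operatorname{supp}\mu$. So the receiver is sincere, $f$ is the identity, and Assumption 2.1 holds. All actions are optimal at $\mu^N$, so $\mu^N\ge\nu$ and hence $\mu^N=\nu$. Applying (b) at $\mu^{N\setminus\{\theta\}}$ gives the required inequalities.

(c)⇒(a). Let $\nu=\mu^N$, and consider the linear map
$$\Psi:D\to\mathbb R^N/\mathbb R\mathbf 1,\qquad \Psi(d)=(-u_a\cdot d)_{a\in N}.$$
If $\Psi(d)=0$, then $\nu+\varepsilon d$ ties all actions, so $d=0$ by Lemma 3.1(a). The two spaces have the same dimension, so $\Psi$ is invertible. Write its inverse as $r\mapsto r^\top M$. The matrix $M$ has zero row and column sums, and its left kernel is $\mathbb R\mathbf 1$.

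At $\mu^{N\setminus\{\theta\}}$, action $\theta$ is strictly worse than the other actions, which are tied. Thus $\Psi(\mu^{N\setminus\{\theta\}}-\nu)$ is a positive multiple of the $\theta$-th unit vector. It follows that row $\theta$ of $M$ is a positive multiple of $\mu^{N\setminus\{\theta\}}-\nu$. By (c), the off-diagonal entries of $M$ are nonnegative.

So $Q=nM$ is a generator whose only stationary distribution is uniform. It is therefore irreducible, and $M=\operatorname{diag}(\pi)Q$. By (3), $H(d,a)+u_a\cdot d$ does not depend on $a$, for any $d\in D$. Take $d=\delta_\theta-\nu$. Since $u_a\cdot\nu$ does not depend on $a$, we obtain (1).

It remains to identify $\mu^S$. Start the chain from $\nu$, let $\tau_S$ be the first time it is in $S$, and let $h^S$ be its distribution at that time. For $a\in S$, the strong Markov property gives $H(\nu,a)=\mathbb E\tau_S+H(h^S,a)$. So $h^S$ ties the actions in $S$, and $h^S=\mu^S$. If the chain first enters $T\supseteq S$ at a state $\theta\in S$, it also first enters $S$ at $\theta$. Hence $\mu^T(\theta)\le\mu^S(\theta)$, and $\kappa=1$. ∎

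### D.2 The gap and the classification

**Lemma D.1.** *Suppose each state has a unique optimal action. Let $S$ be inclusion-minimal among the supports of beliefs $\mu$ with $\mathrm{BR}(\mu)\not\subseteq f(\operatorname{supp}\mu)$. Then $S$ is rainbow.*

*Proof.* Let $\mu$ be such a belief with support $S$, and suppose $|f(S)|<|S|$. There is a nonzero $d\in\mathbb R^S$ that sums to zero and for which $u_b\cdot d$ is the same for all $b\in f(S)$. Moving along $\pm d$ writes $\mu$ as a mixture of beliefs $\mu',\mu''$ with smaller supports.

By minimality, the best responses to $\mu'$ and $\mu''$ lie in $f(S)$. Payoff differences within $f(S)$ are constant along the line, so $\mathrm{BR}(\mu')=\mathrm{BR}(\mu'')$. Fact 2.1 gives $\mathrm{BR}(\mu)=\mathrm{BR}(\mu')\subseteq f(S)$, a contradiction. ∎

**Proof of Theorem 4.4.** For distinct actions $i,k$, let $v^\varepsilon_{i,k}$ be the sender who receives $1$ from $i$, $0$ from $k$, and $-\varepsilon<0$ from every other action. Suppose $k\in\mathrm{BR}(\mu_0)$ and $i\notin\mathrm{BR}(\mu_0)$. Then $\hat v(\mu_0)=0$, and an ex-post IR scheme induces only $i$ and $k$. Consequently,
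$$V_{\rm IR}(\mu_0)=\max\{|x|:\ \mu_0=x+x',\ x\in C_i,\ x'\in C_k\}.\tag{4}$$

*Step 1: the lower bound.* Suppose the receiver is sincere. Apply Lemma 3.2 to an optimal scheme whose signals are pooled by action. By Fact 2.1, $a^*(\mu_0)$ is a best response to $\rho$. The new scheme therefore earns at least $\kappa V+(1-\kappa)\hat v$. Hence $\kappa\le r_{\rm RF}\le r_{\rm IR}$.

*Step 2: insincere receivers.* Take $S$ and $\mu$ as in Lemma D.1, and let $k\in\mathrm{BR}(\mu)\setminus f(S)$. Nondegeneracy gives $|\mathrm{BR}(\mu)|\le|S|=|f(S)|$. So some action $i=f(\theta)$ with $\theta\in S$ is not in $\mathrm{BR}(\mu)$.

Let $\mu_0$ maximize $(u_k-u_i)\cdot y$ over $y\in C_k\cap\Delta(S)$, and let $g>0$ be the maximum. By minimality, $\mu_0$ has support $S$. Every splitting in (4) satisfies
$$g=(u_k-u_i)\cdot(x+x')\le g\,|x'|,$$
so $x=0$. Thus $V_{\rm IR}(\mu_0)=0$ for the sender $v^\varepsilon_{i,k}$. Full disclosure earns at least $\mu_0(\theta)-\varepsilon$, which is positive for small $\varepsilon$. Hence $r_{\rm IR}=r_{\rm RF}=0$.

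Steps 1 and 2 settle the cases $\kappa=1$ and $\kappa=0$. From now on, assume $0<\kappa<1$.

*Step 3: $r_{\rm RF}\le\kappa$.* Let $\theta\in S\subsetneq T$ attain $\kappa$. Put $i=f(\theta)$ and $t=\mu^S(\theta)=\kappa\mu^T(\theta)\in(0,1)$. By Lemma 3.1(b) and the definition of $\kappa$,
$$x(\theta)\ge t\,|x|\qquad\text{for every }x\in C_i\text{ supported in }T.\tag{5}$$
Let
$$w=\kappa\mu^T+\beta\mu^{T\setminus\{\theta\}},$$
with $\beta>0$ large enough that $w\ge\mu^S$. This is possible because $w(\theta)=t$. By Fact 2.1, $\mathrm{BR}(w)=f(T)\setminus\{i\}$. We use the prior $w/|w|$ and multiply all masses and payoffs by $|w|$.

The splitting $w=\mu^S+(w-\mu^S)$ makes $i$ optimal on a part of mass $1$. In a rent-free splitting, any part at which $i$ is optimal has all of $f(T)$ optimal, so it is a multiple of $\mu^T$. These parts have total mass at most $w(\theta)/\mu^T(\theta)=\kappa$. Taking $v$ to be the indicator of $i$ gives $r_{\rm RF}\le\kappa$.

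*Step 4: $r_{\rm IR}<1$.* Let $F=\{y\in C_i\cap\Delta(T):y(\theta)=t\}$. This convex set contains $\mu^S$. Take $y$ in its relative interior. If $\mathrm{BR}(y)=\{i\}$, then $y+\eta(y-\delta_\theta)$ violates (5) for small $\eta>0$. So there is an action $k\ne i$ in $\mathrm{BR}(y)$, and sincerity gives $k\in f(T)\setminus\{i\}=\mathrm{BR}(w)$.

The linear function $u_i-u_k$ is nonnegative on $F$ and vanishes at a relative interior point, so it vanishes on $F$. Thus $F\subseteq C_k$. Let
$$q=\max\{|x|:\ w=x+x',\ x\in C_i,\ x'\in C_k\}.$$
Suppose a feasible $x$ has $|x|\ge1$. Then (5) and $x(\theta)\le t$ force $x\in F$. Now $k$ is optimal at both $x$ and $x'$, so the splitting is rent-free. Step 3 gives $|x|\le\kappa<1$, a contradiction. Hence $q<1$.

The sender $v^\varepsilon_{i,k}$ can earn at least $1-\varepsilon|w|$, while by (4) he earns $q$ under ex-post IR. Letting $\varepsilon\to0$ gives $r_{\rm IR}\le q<1$.

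*Step 5: $q\le\kappa$ when $n\le3$.* Since $t<1$, we have $|S|\ge2$, so $|S|=2$ and $|T|=3$. Since $\mu^S\in F\subseteq C_k$, we have $f(S)=\{i,k\}$. Let $j$ be the third action, and let $x\ne0$ be feasible for $q$. The actions $j$ and $k$ are tied at $w$, and $x'\in C_k$. Therefore
$$(u_j-u_k)\cdot x\ge0>(u_j-u_k)\cdot\mu^S .$$
The segment from $\mu^S$ to $x/|x|$ thus contains a belief $z\in C_i$ at which $j$ and $k$ are tied.

The beliefs on $T$ with this tie lie on the line through $\mu^{T\setminus\{\theta\}}$ and $\mu^T$. The function $u_i-u_k$ is negative at the first point and zero at the second. So $z=\mu^T+s(\mu^T-\mu^{T\setminus\{\theta\}})$ with $s\ge0$, and $z(\theta)\ge\mu^T(\theta)>\mu^S(\theta)$. It follows that $x(\theta)/|x|\ge\mu^T(\theta)$, and hence $|x|\le t/\mu^T(\theta)=\kappa$. ∎

**Proof of Theorem 4.2.** Lemma 3.2 gives 5⇒3, because $\rho=0$ when $\kappa=1$. Applying 3 to an optimal scheme gives 2. Fact 2.1 gives 2⇒1, and Theorem 4.4 gives 1⇒5.

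Suppose 5 holds. The receiver is sincere and every action is a best response somewhere, so $f$ is onto. The restriction to any transversal satisfies Proposition 4.1(c). This proves 4.

Suppose 4 holds. Every rainbow set extends to a transversal, and the receiver is sincere on every transversal. By Lemma D.1 she is sincere on $\Theta$. Each pair $S\subseteq T$ in Definition 3.2 lies in a transversal, so Proposition 4.1 gives $\kappa=1$.

For the last statement, note that if $|\Theta|=|A|$ and $f$ is onto, then $\Theta$ is the only transversal. Under Proposition 4.1(b), the thresholds are at least $\nu$ and are attained at $\mu^N=\nu$. Conversely, positive thresholds that sum to one can serve as $\nu$. ∎

### D.3 The polynomial-time test

We use a standard fact about M-matrices [Berman and Plemmons, 1994, Chapter 6]. Let $G$ be a square matrix with nonpositive off-diagonal entries. If $Gy$ or $G^\top y$ is positive for some positive vector $y$, then $G$ has a nonnegative inverse.

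**Proof of Theorem 4.3.** For each action $j$, one linear program checks that $j$ is not optimal at any belief supported outside $f^{-1}(j)$. These $n$ programs decide sincerity. Assume that it holds.

Fix $j$, let $B=A\setminus\{j\}$, and let $E=\mathbb R^B/\mathbb R\mathbf 1$, a space of dimension $n-2$. Let $z_\theta\in E$ be the class of $(u(a,\theta))_{a\in B}$. Call a rainbow set $R$ a *base* if $f(R)=B$. By Lemma 3.1(a), $0=\sum_{s\in R}\mu^R(s)z_s$ with positive and unique weights. So $\{z_s:s\in R\}$ is the vertex set of a simplex with $0$ in its interior.

For $\theta\in f^{-1}(j)$, let $\lambda$ be the barycentric coordinates of $z_\theta$ in this simplex. Uniqueness of the coordinates of $0$ gives
$$\mu^R(s)=\mu^{R\cup\{\theta\}}(s)+\mu^{R\cup\{\theta\}}(\theta)\,\lambda_s\qquad(s\in R).$$
By Proposition 4.1(c), condition 4 of Theorem 4.2 is therefore equivalent to the following statement holding for every $j$:

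$(\ast_j)$ For every base $R$ and every $\theta\in f^{-1}(j)$, we have $\lambda\ge0$.

We claim that $(\ast_j)$ holds if and only if there are affine functions $h_a:E\to\mathbb R$, $a\in B$, such that
$$\sum_{a\in B}h_a\equiv1,\qquad h_a(z_s)\le0\ \text{ if }f(s)\in B\setminus\{a\},\qquad h_a(z_\theta)\ge0\ \text{ if }f(\theta)=j.\tag{6}$$
This is a linear program of polynomial size, so the claim proves the theorem.

Suppose (6) holds. For a base $R$, let $G=(h_a(z_s))_{a\in B,s\in R}$, with columns indexed by $f(s)$. Its off-diagonal entries are nonpositive and its columns sum to one, so $G^{-1}\ge0$. Since $G\lambda=(h_a(z_\theta))_a\ge0$, we get $\lambda\ge0$.

Conversely, suppose $(\ast_j)$ holds, and let $X_b=\operatorname{conv}\{z_s:f(s)=b\}$. Treating a mixture of states in $f^{-1}(b)$ as a new state preserves sincerity. Hence every choice of points $p_b\in X_b$, $b\in B$, also spans a simplex with $0$ in its interior.

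Fix $a\in B$. Any points $p_b\in X_b$, $b\in B\setminus\{a\}$, then form a basis of $E$. Let $g_p$ be the linear function equal to $1$ on all of them; it depends continuously on $p$. The correspondence
$$p\mapsto\prod_{b\in B\setminus\{a\}}\arg\min_{X_b}g_p$$
has nonempty convex values and a closed graph, so it has a fixed point $p$ by Kakutani's theorem. Put $h_a=1-g_p$. Then $h_a(0)=1$. For each $b\in B\setminus\{a\}$, the function $h_a$ is nonpositive on $X_b$ and vanishes at some $z_{s_b}$ with $f(s_b)=b$.

Complete the states $s_b$ to a base. In the resulting simplex, $h_a$ is a positive multiple of the barycentric coordinate of the added vertex. So $(\ast_j)$ gives $h_a(z_\theta)\ge0$ whenever $f(\theta)=j$.

It remains to normalize. Fix a base $R$ and form $G$ as before. Its off-diagonal entries are nonpositive and $G\mu^R=\mathbf 1$, so $\alpha^\top=\mathbf 1^\top G^{-1}\ge0$. The affine function $\sum_a\alpha_ah_a$ equals $1$ at the vertices of a simplex, and hence everywhere. The functions $\alpha_ah_a$ satisfy (6). ∎

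## E Missing proofs from Section 5

**Proof of Theorem 5.1.** *Sufficiency.* Number the actions in the sender's order, and let $k$ be the index of $a^*(\mu_0)$. Take an optimal splitting $\mu_0=\sum_ix_i$, pooled by action, so that $x_i\in C_i$. Among the families $(x'_i)_{i<k}$ with
$$x_i\le x_i'\in C_i,\qquad\sum_{i<k}x_i'\le\mu_0,$$
choose one of largest total mass. Put $\rho=\mu_0-\sum_{i<k}x_i'$.

We claim that $\rho\in C_k$. This is clear if $\rho=0$. Otherwise take $j\in\mathrm{BR}(\rho)$. By the form of $u$, there is a state $\theta$ with $f(\theta)=j$ and $\rho(\theta)>0$. Adding mass on $\theta$ changes no payoff difference between actions other than $j$. If $j\notin\mathrm{BR}(x_i')$ for some $i<k$, we could therefore move a little of this mass to $x'_i$, contradicting maximality. So $j$ is optimal at every part of the new splitting, and Fact 2.1 gives $\rho\in C_k$.

The new splitting is thus ex-post IR. Mass that previously received an action $i<k$ still receives an action at least as good. All other mass previously received $k$ or worse, and now receives $k$ or better. Since the sender is ordered, the new splitting is optimal.

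*Necessity.* State-independent senders are ordered, so by Theorem 4.2 the receiver is sincere and $f$ is onto. If $u$ does not have the stated form, there are a state $\theta$ and actions $i,k\ne f(\theta)$ with $u(k,\theta)>u(i,\theta)$.

Choose a rainbow set $S$ with $f(S)=\{i,k\}$, and let $w=\mu^S+\eta\delta_\theta$. For small $\eta>0$ we have $\mathrm{BR}(w)=\{k\}$. Use the prior $w/|w|$, and multiply masses and payoffs by $|w|$. Define an ordered sender by
$$v(i,s)=\mathbf 1\{s\in S\},\qquad v(k,s)=0,\qquad v(a,s)=-\varepsilon\quad(a\ne i,k).$$
The splitting into $\mu^S$ and $\eta\delta_\theta$ earns $1-\varepsilon\eta$.

An ex-post IR scheme pools to $w=x+x'$ with $x\in C_i$ and $x'\in C_k$, and it earns $\sum_{s\in S}x(s)\le1$. Equality requires $x=\mu^S+\eta'\delta_\theta$ with $\eta'\ge0$. Since $u(k,\theta)>u(i,\theta)$, the condition $x\in C_i$ forces $\eta'=0$. But then $x'=\eta\delta_\theta\notin C_k$.

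By compactness, the ex-post IR value is less than $1$, and it does not depend on $\varepsilon$. For small $\varepsilon$ we obtain $V_{\rm IR}<V$. ∎
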